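# The Nuclear-Norm Median and the Logarithmic Price of Low-Rank Shifts in Transferable Tensor Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

For fixed source parameters, the fusion regularizer of Low-Rank Tensor Transitions (LoRT) is minimized at a median in the tubal nuclear norm. A median of $s$-sparse vectors is $2s$-sparse. We ask whether a median of low-rank matrices has low rank, and find that it need not: $O(n)$ matrices of rank at most one can have a unique median of rank $n$. However, a median of any number of rank-$s$ matrices has at most $6s$ singular values in each interval $[t,2t]$. Up to a constant, this property characterizes such medians. We then show that refining the center of the fusion regularizer replaces the nuclear norm of a model shift in the error bound by a log-determinant. For low-rank shifts, the cost falls from linear to logarithmic in their magnitude, and polynomial dependence on the number of sources disappears from the sample requirements. The logarithm is sharp for the fusion center, although an early-stopped iterate avoids it.

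## 1. Introduction

Transfer learning lets a tensor regression task with few samples borrow from related tasks. The LoRT framework of Wang et al. (2025) couples a target parameter $M$ to $K$ source parameters through the regularizer

$$
\mathcal R(M,V_1,\dots,V_K)=\|M\|_\star+\sum_{k=1}^K a_k\|M-V_k\|_\star, \tag{1}
$$

where $\|\cdot\|_\star$ is the tubal nuclear norm (TNN). LoRT averages the fitted parameters and refines the average on $N_T$ target samples. For a $d_1\times d_2\times d_3$ target of tubal rank $r$ and $N$ samples in total, its squared error bound is

$$
\frac{rd_1d_3}{N}+\bar h\sqrt{\frac{d_1}{N_T}}, \tag{2}
$$

where $\bar h$ is the average TNN of the model shifts.

Wang et al. motivate their model by low-rank adaptation (Hu et al., 2022). Such a shift has small rank but may be large, and (2) grows linearly with its size.

The regularizer itself suggests a remedy. As a function of $M$, it is minimized at a weighted *median* of $0,V_1,\dots,V_K$. For vectors, a coordinate of the median is nonzero only if at least half of the weight lies on inputs that are nonzero there. A median of $s$-sparse vectors is therefore $2s$-sparse, however large or numerous they are. Counting of this kind underlies optimal multitask regression under sparse shifts (Huang et al., 2023). Matrices have no common coordinates in which to count, which raises our question:

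*Does the nuclear-norm median of low-rank matrices have low rank?*

Our contributions are as follows.

- **The spectrum of a median.** The median of $K$ rank-$s$ matrices can have rank of order $Ks$, as the mean can. Its singular values nevertheless halve every $6s$ steps. This decay characterizes medians up to constants (Theorems 4.1–4.2 and Corollary 4.3).
- **A log-determinant error bound.** We prove a bound for arbitrary shifts that implies (2) and is logarithmic in the size of low-rank shifts (Theorem 4.4). It uses one round of communication and no incoherence or alignment assumption.
- **Sharpness.** Averaging does pay the linear price, and the fusion center does pay the logarithmic one (Theorem 5.1). One proximal step on the same objective pays neither (Proposition 5.2).

To our knowledge, the spectrum of this median has not been studied before. Sections 2 and 3 set up the problem, Sections 4 and 5 state the results, and Section 6 discusses limitations. The appendices contain related work and all proofs.

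## 2. Notations and Preliminaries

**Notations.** Tensors have size $d_1\times d_2\times d_3$, with $d_1\ge d_2$. Put $d=d_1+\log(Kd_3)$, which is of order $d_1$ unless $Kd_3$ is exponentially large. Comparisons with (2) refer to the case $d\asymp d_1$. A bar denotes an average over $k\in[K]$.

Constants $c,C>0$ may change between lines. In statistical statements they depend only on the constants in Assumption 3.1 and on the tuning constants. Elsewhere they are absolute. "W.h.p." means with probability at least $1-Ce^{-d_1}$.

**The t-SVD Framework.** Fix an orthogonal transform along the third mode. We identify a tensor $A$ with the block-diagonal matrix of its transformed frontal slices. We write $\sigma_j(A)$, $\operatorname{rank}A$, $\|A\|$, $\|A\|_F$ and $\|A\|_\star$ for the singular values, rank, and spectral, Frobenius and nuclear norms of that matrix. The last is the TNN. The tubal rank is the largest rank of a slice, so tubal rank $r$ implies rank at most $rd_3$.

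Let $\psi_t$ clip singular values at $t$. Then $S_t(A)=A-\psi_t(A)$ is soft thresholding.

**Definition 2.1** (Median). Given weights $w_k\ge0$ summing to one, a *median* of $L_1,\dots,L_K$ is a minimizer of $M\mapsto\sum_kw_k\|M-L_k\|_\star$.

Tensor medians are computed slice by slice, so it suffices to understand matrices.

**Definition 2.2** (Capped and log-determinant costs). For $t>0$, set

$$
\Psi_t(A)=\sum_j\min\{\sigma_j(A)^2,t^2\},\qquad
\Lambda_t(A)=t^2\log\det\!\big(I+t^{-2}A^\top A\big).
$$

Both costs are nondecreasing in $t$, and nonincreasing after division by $t^2$. Both are at most $\min\{t\|A\|_\star,\|A\|_F^2\}$.

## 3. Problem Formulation

**Target and Source Tasks.** Task $k\in\{0,\dots,K\}$ provides observations

$$
y_i^{(k)}=\langle X_i^{(k)},W_k\rangle+\epsilon_i^{(k)}.
$$

The target $W=W_0$ has tubal rank at most $r$ and $N_T$ samples. Source $k$ has $N_S$ samples and parameter $W_k=W+L_k$. We take $N_S$ even and $N_S\ge N_T\ge Cd$, and write

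$$
N=KN_S+N_T,\qquad t_S=\sqrt{d/N_S},\qquad t_T=\sqrt{d/N_T}.
$$

The distributional assumptions are those of Wang et al. (2025).

**Assumption 3.1** (Gaussian designs and noises). All covariates and noises are independent. The entries of $X_i^{(k)}$ are i.i.d. $\mathcal N(0,\nu_k^2)$, with unknown $\nu_k\in[c_x^{-1},c_x]$. The noises are centered Gaussian with variance at most $c_\epsilon^2$.

**Problem Objective.**

- **Q1:** *Which matrices are medians of rank-$s$ matrices?*
- **Q2:** *What does a large low-rank shift cost the center of the fusion regularizer?*

## 4. The Center of the Fusion Regularizer

### 4.1. Medians of Low-Rank Matrices

**Theorem 4.1** (Geometric decay). *Let $M$ be any median of $L_1,\dots,L_K\in\mathbb R^{d_1\times d_2}$. For every $t>0$,*

$$
\#\{j:\sigma_j(M)\in[t,2t]\}\le6\sum_kw_k\operatorname{rank}L_k.
$$

*Moreover, $\|M\|\le\sqrt2\max_k\|L_k\|$ and $\operatorname{rank}M\le\sum_k\operatorname{rank}L_k$.*

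If the inputs have rank at most $s$ and spectral norm at most $h$, it follows that for $0<t<h$,

$$
\#\{j:\sigma_j(M)>t\}\le\min\big\{d_2,\ Ks,\ 6s\lceil\log_2(2h/t)\rceil\big\}. \tag{3}
$$

For the converse, let $q\in(0,1/4]$ be the absolute constant of Lemma C.2. A *chain* is a positive sequence of even length in which each term is at most $q$ times its predecessor.

**Theorem 4.2** (Realization). *Suppose the nonzero singular values of $M$ can be partitioned into at most $s$ chains, each of length at most $K/40$. For every $\omega\in[0,1/8]$, there are matrices $L_1,\dots,L_K$ of rank at most $s$, with $\|L_k\|\le C\|M\|$, such that $M$ is the unique minimizer of*

$$
F(X)=\frac1K\sum_k\|X-L_k\|_\star+\omega\|X\|_\star.
$$

*More precisely, every $X$ satisfies*

$$
\|X-M\|_F^2\le2K\big(\|X-M\|_F+C\|M\|\big)\big(F(X)-F(M)\big). \tag{4}
$$

Take $s=1$ and $\omega=0$. For even $n$, some $40n$ matrices of size $n\times n$ and rank at most one then have an invertible unique median. Taking $s$ equal chains shows that (3) is sharp up to a constant. When its right side is $O(s)$, identical inputs already show this.

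The two theorems answer **Q1**.

**Corollary 4.3** (Characterization). *Let $\mathfrak n(M)$ be the largest number of singular values of $M$ in an interval $[t,2t]$ with $t>0$. Let $s(M)$ be the least $s$ such that $M$ is a median of finitely many matrices of rank at most $s$. Then*

$$
\mathfrak n(M)/6\le s(M)\le C\,\mathfrak n(M).
$$

### 4.2. Refining the Center

*TNN regression* on $n$ samples means minimizing

$$
\frac1{2n}\sum_i(y_i-\langle X_i,A\rangle)^2+C_1\sqrt{d/n}\,\|A\|_\star.
$$

Our procedure follows D-LoRT, the distributed form of LoRT. It reserves the target sample for the last step, and it refines the fitted center in place of the average.

**S1. Local estimation.** Source $k$ computes a TNN regression estimate $\widetilde W_k$ from half of its sample. Using the other $n=N_S/2$ observations, it sends

$$
Y_k=\widetilde W_k+\frac1{n\hat\nu_k^2}\sum_i\big(y_i^{(k)}-\langle X_i^{(k)},\widetilde W_k\rangle\big)X_i^{(k)}.
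$$

Here $\hat\nu_k^2$ is the mean squared covariate entry in that second half.

**S2. Fusion.** Compute

$$
(\widehat M,\widehat V_1,\dots,\widehat V_K)\in\arg\min\ \frac1{2K}\sum_k\|Y_k-V_k\|_F^2+\lambda_0\mathcal R(M,V_1,\dots,V_K). \tag{5}
$$

**S3. Refinement.** Output $\operatorname{Ref}(\widehat M)$. Here $\operatorname{Ref}(M)$ is $M$ plus the TNN regression estimate from the target residuals $y_i^{(0)}-\langle X_i^{(0)},M\rangle$.

**Parameter Selection.** Fix sufficiently large $C_1,C_2$, depending only on $c_x,c_\epsilon$. Set

$$
\lambda_0=C_2t_S/\sqrt K,\qquad a_k=8/\sqrt K,\qquad \lambda:=K\lambda_0a_k=8C_2t_S.
$$

These choices use neither $r$ nor any information about the shifts.

### 4.3. Theoretical Analysis of the Refined Center

**Theorem 4.4** (Log-determinant bound). *Define*

$$
\mathcal E=\frac{rdd_3}{N}+\frac{d}{N_T}\cdot\frac1K\sum_k\log\det\Big(I+\frac{N_T}{d}L_k^\top L_k\Big).
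$$

*Suppose Assumption 3.1 holds, $\Psi_{t_S}(W_k)\le c$ for all $k\in[K]$, and $\min\{\mathcal E,dd_2d_3/N_T\}\le c$. Then w.h.p.*

$$
\|\operatorname{Ref}(\widehat M)-W\|_F^2\le C\mathcal E.
$$

The condition on $W_k$ ensures that source $k$ can estimate its own parameter to constant accuracy.

**Corollary 4.5.** *Suppose $\|L_k\|_\star\le h_k$ for all $k$.*

*(a) The condition on the sources holds if $N_S\ge Cd(rd_3+\max_kh_k^2)$, and*

$$
\mathcal E\le\frac{rdd_3}{N}+\frac1K\sum_k\min\{h_kt_T,h_k^2\}.
$$

*(b) If every $L_k$ has tubal rank at most $s$, the condition on the sources holds if $N_S\ge C(r+s)dd_3$, and*

$$
\mathcal E\le\frac{rdd_3}{N}+\frac{2sdd_3}{N_T}\log\Big(1+\frac{\bar h}{sd_3t_T}\Big).
$$

Part (a) recovers (2) under weaker sample requirements. Wang et al. assume $N_T\gtrsim rd_1d_3$ and $N_S\gtrsim K^2rd_1d_3$. For D-LoRT they also assume $N_S\gg Kr^2d_1d_3^2$ and $h_k\asymp\bar h=O(1)$. Part (b) allows shifts of size polynomial in $N_T$ at the cost of a factor $\log N_T$.

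## 5. Sharpness

Let $\mathbb W_s(H)$ consist of the configurations with $W=0$ whose shifts have tubal rank at most $s$ and satisfy $\|L_k\|\le Ht_T$. Let $\widehat V^{\mathrm a}=K^{-1}\sum_k\widehat V_k$, the analogue for (5) of the LoRT average.

**Theorem 5.1** (Lower bounds). *Suppose Assumption 3.1 holds, $K\ge80$, $1\le s\le d_2/2$ and $N_T\ge Cdd_2d_3$.*

*(a) If $H\ge C(Kd_2)^2$, there is a configuration in $\mathbb W_s(H)$ for which, w.h.p.,*

$$
\|\operatorname{Ref}(\widehat M)-W\|_F^2\ge c\,\frac{dd_3}{N_T}\min\{s\log H,\ sK,\ d_2\}.
$$

*(b) If $H\ge C$, there is a configuration in $\mathbb W_s(H)$ for which, w.h.p.,*

$$
\|\operatorname{Ref}(\widehat V^{\mathrm a})-W\|_F^2\ge c\,\frac{dd_3}{N_T}\min\{sH,\ sK,\ d_2\}.
$$

On $\mathbb W_s(H)$, Theorem 4.4 gives the upper bound $C(sdd_3/N_T)\log H$. Part (a) matches it whenever $\log H\le\min\{K,d_2/s\}$, which answers **Q2**. When $H\le\min\{K,d_2/s\}$, part (b) attains the term $\bar ht_T$ of (2), even with shifts of tubal rank one.

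The logarithm comes from minimizing (5), and the data do not force it. One proximal gradient step for the center, started at $Y_1$, gives

$$
\check M=S_{\lambda_0}\Big(Y_1+\frac1K\sum_k\psi_\lambda(Y_k-Y_1)\Big).
$$

**Proposition 5.2** (One step). *Suppose Assumption 3.1 holds, all shifts have tubal rank at most $s$, $N_S\ge C(r+s)dd_3$ and $N_T\ge Csdd_3$. Then w.h.p.*

$$
\|\operatorname{Ref}(\check M)-W\|_F^2\le C\Big(\frac{rdd_3}{N}+\frac{sdd_3}{N_T}\Big).
$$

## 6. Conclusion and Extensions

The nuclear-norm median preserves low rank at each scale, but it can accumulate rank across scales. A shift that is $H$ times the noise level leaves room for about $\log H$ scales, and in the worst case the fusion center pays for each of them.

**Limitations and Extensions.**

- *Constants.* We have not determined the best decay ratio or the best constant in Theorem 4.1.
- *Scope.* The statistical results concern (5) with the stated tuning and isotropic Gaussian designs. We do not analyze fusion on raw data or with the target loss included.
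- *Typical shifts.* The lower bounds use specially constructed shifts, and we report no experiments. Randomly oriented shifts may behave better.

# Appendix

## A. Related Work

**Transfer Learning.** LoRT adapts TransFusion (He et al., 2024), from which we also take the one-round architecture and the scaling of $a_k$. These works measure shifts in a norm, as do Liu et al. (2025) for matrix completion. He et al. (2026) treat low-rank adapters that approximately share a row space. Proposition 5.2 amounts to estimating contrasts and subtracting them before averaging. That idea appears in their work and in Li et al. (2022).

**Medians.** Huang et al. (2023) use coordinatewise medians for sparse shifts. Their counting argument is the commutative model for Theorem 4.1. Duan and Wang (2023) connect fusion penalties with Huber-type losses. Medians in matrix and Banach norms appear in Welk et al. (2007) and Minsker (2015), for filtering and robust estimation.

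**Techniques.** Logarithmic sensitivity of spectral projections is familiar from the orthogonality catastrophe (Anderson, 1967; Gebert et al., 2013; Frank and Pushnitski, 2014), which suggested Lemma D.1. The first step in Lemma C.2 is a relative perturbation argument in the style of Eisenstat and Ipsen (1995). The upper bound in Lemma D.3 follows the method of Negahban and Wainwright (2011). Sample-split debiasing is standard, and Shang et al. (2026) use it for tubal rank.

## B. Additional Preliminaries

### B.1. Spectral Facts

Weyl's inequality gives

$$
\Psi_t(A+B)\le t^2\operatorname{rank}A+\Psi_t(B). \tag{B.1}
$$

Let $\operatorname{rank}A\le m$ and $G\in\partial\|A+\Delta\|_\star$. Convexity and Mirsky's inequality $\|A+\Delta\|_\star\ge\sum_j|\sigma_j(A)-\sigma_j(\Delta)|$ give

$$
\langle G,\Delta\rangle\ge\|A+\Delta\|_\star-\|A\|_\star\ge\|\Delta\|_\star-2\sqrt m\,\|\Delta\|_F. \tag{B.2}
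$$

If $\|Z\|\le\mu$, then $\Delta=S_\mu(A+Z)-A$ equals $Z-\mu G$ for such a $G$. Pairing this identity with $\Delta$ and using (B.2) yields

$$
\|S_\mu(A+Z)-A\|_F\le2\mu\sqrt m. \tag{B.3}
$$

The dilation $\mathsf D(A)=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$ has nonzero eigenvalues $\pm\sigma_j(A)$. Dilation commutes with $\psi_t$, and it doubles rank, squared Frobenius norm and $\Lambda_t$. On symmetric matrices, $\psi_t$ clips eigenvalues to $[-t,t]$.

If symmetric $A,B$ have orthonormal eigenpairs $(a_i,u_i)$ and $(b_j,v_j)$, then

$$
\|f(A)-f(B)\|_F^2=\sum_{i,j}|f(a_i)-f(b_j)|^2\langle u_i,v_j\rangle^2. \tag{B.4}
$$

### B.2. Concentration

Call a random tensor $Z$ *$n$-regular* if $\mathbb Ee^{u\langle Z,B\rangle}\le e^{Cu^2/n}$ whenever $\|B\|_F=1$ and $|u|\le cn$. A sum of two $n$-regular tensors is $n$-regular, by Cauchy–Schwarz. An average of $K$ independent ones is $Kn$-regular.

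Products of Gaussians are subexponential. Hence, for fixed $A$ with $\|A\|_F\le1$, the tensors

$$
\frac1n\sum_i\langle X_i,A\rangle X_i-\nu^2A
\quad\text{and}\quad
\frac1n\sum_i\epsilon_iX_i \tag{B.5}
$$

are $n$-regular, where $\nu$ is the design scale.

Slicewise $1/4$-nets give at most $d_39^{d_1+d_2}$ unit tensors $B$ with $\|Z\|\le2\max_B\langle Z,B\rangle$ (Vershynin, 2018, §4.4). For $n\ge d$, Chernoff's bound with $u=c\sqrt{nd}$ shows that every $n$-regular $Z$ satisfies

$$
\mathbb P\big(\|Z\|>C\sqrt{d/n}\big)\le e^{-d}. \tag{B.6}
$$

The same nets show that a standard Gaussian tensor has expected spectral norm at most $C\sqrt d$.

## C. Theoretical Analysis of the Median

### C.1. Supporting Lemmas

**Lemma C.1** (Resolvents). *For symmetric $A,B$, $V=A-B$ and $t>0$,*

$$
\|(A-\mathrm it)^{-1}-(B-\mathrm it)^{-1}\|_F^2\le\min\{t^{-2}\operatorname{rank}V,\ 2t^{-4}\Psi_t(V)\}.
$$

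**Lemma C.2** (Steering a polar factor). *There is an absolute $q\in(0,1/4]$ with the following property. Let $n$ be even and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$, with $0<\sigma_{i+1}\le q\sigma_i$. For $\varepsilon=\pm1$ and $x\in[-0.9,0.9]^{n/2}$, there is a rank-one matrix $L^\varepsilon(x)$, continuous in $x$, such that:*

1. *$\|L^\varepsilon(x)\|\le C\sigma_1$, and $\Sigma-L^\varepsilon(x)$ is invertible.*
2. *The orthogonal polar factor $G^\varepsilon(x)$ of $\Sigma-L^\varepsilon(x)$ has diagonal entries $2b-1$ and $2b$ within $0.05$ of $x_b$ and $\varepsilon x_b$, respectively.*

### C.2. Proofs of the Main Results

**Proof of Theorem 4.1.** Optimality gives $G_k\in\partial\|M-L_k\|_\star$ with $\sum_kw_kG_k=0$. Put $A=\mathsf D(M)$ and $B_k=\mathsf D(M-L_k)$. Let $\Pi_k$ be the spectral projection of $B_k$ onto $(-\infty,0]$.

The symmetric contraction $\mathsf D(G_k)$ satisfies $\langle\mathsf D(G_k),B_k\rangle=\|B_k\|_\star$. It therefore fixes every eigenvector of $B_k$ with positive eigenvalue, so $\mathsf D(G_k)\succeq I-2\Pi_k$. Averaging gives

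$$
\sum_kw_k\Pi_k\succeq\tfrac12I. \tag{C.1}
$$

This replaces the scalar fact that half of the data lie on each side of a median.

Let $p$ count the singular values of $M$ in $[t/\sqrt2,\sqrt2t]$. For $a=t\tan\alpha$ in this interval and $b=-t\tan\beta\le0$, with $\alpha,\beta\in[0,\pi/2)$,

$$
t^2\Big|\frac1{a-\mathrm it}-\frac1{b-\mathrm it}\Big|^2=\sin^2(\alpha+\beta)\ge\min\{\sin^2\alpha,\cos^2\alpha\}\ge\tfrac13.
$$

Apply (B.4) to $f(x)=t/(x-\mathrm it)$ and average over $k$. By (C.1), these pairs $(a,b)$ contribute at least $p/6$. The mirrored pairs $(-a,-b)$ contribute equally, since conjugation by $\operatorname{diag}(I,-I)$ negates every dilation. Lemma C.1 gives $p/3\le2\sum_kw_k\operatorname{rank}L_k$, which is the first claim.

For a top unit eigenvector $z$ of $A$,

$$
\|L_k\|\ge\|(B_k-\|M\|I)z\|_2\ge\|M\|\,\|\Pi_kz\|_2.
$$

Squaring, averaging and using (C.1) proves the norm bound.

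Finally, let $P$ project onto the sum of the row spaces of the $L_k$. Right multiplication by $P$ increases no singular value. If $MP\ne M$, it strictly decreases the Frobenius norm of every $M-L_k$, and hence also its nuclear norm. This contradicts optimality, so $M=MP$. ∎

**Proof of Theorem 4.2.** By orthogonal invariance, take $M$ diagonal.

*Step 1: one chain.* Let $\Sigma$ be the $n\times n$ block of one chain. Choose a power of two $m\in[n,2n)$, and write $K=2m\ell+n+K_0$ with $0\le K_0<2m$. Then $n+K_0\le K/8$ and $m\ell\ge7K/16$, so

$$
\gamma:=\frac{n-1+K_0+\omega K}{m\ell}\in[0,4/7].
$$

Let $g$ be the diagonal of $G^+(x)+G^-(z)$. Set $\alpha_b=(g_{2b-1}+g_{2b})/2$ and $\beta_b=(g_{2b-1}-g_{2b})/2$. Lemma C.2 gives $|\alpha_b-x_b|\le0.1$ and $|\beta_b-z_b|\le0.1$. Thus the continuous map

$$
(x,z)\longmapsto(x-\alpha-\gamma\mathbf1,\ z-\beta)
$$

sends $[-0.9,0.9]^n$ into itself. At a Brouwer fixed point, every diagonal entry of $G^++G^-$ equals $-\gamma$. Fix the corresponding $L^\pm$.

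Take $n$ columns of an $m\times m$ Hadamard matrix, and turn its rows into diagonal sign matrices $J_1,\dots,J_m$. The average $m^{-1}\sum_lJ_lGJ_l$ is the diagonal part of $G$. Use the following $K$ inputs.

| Input $L_k$ | Copies | Chosen $G_k\in\partial\lVert\Sigma-L_k\rVert_\star$ |
|---|---|---|
| $J_lL^\pm J_l$, for each $l$ and sign | $\ell$ | $J_lG^\pm J_l$ |
| $\sigma_ie_ie_i^\top$, for each $i$ | $1$ | $I-e_ie_i^\top$ |
| $0$ | $K_0$ | $I$ |

With $G_0=I\in\partial\|\Sigma\|_\star$,

$$
\sum_{k=1}^KG_k+\omega KG_0=(-m\ell\gamma+n-1+K_0+\omega K)I=0. \tag{C.2}
$$

*Step 2: several chains.* For each $k$, take the direct sum of the $L_k$ over chains and pad with zeros. Do the same for $G_k$ and $G_0$. The rank and norm bounds follow, and (C.2) persists. Consequently,

$$
K\big(F(X)-F(M)\big)\ge\sum_{k=1}^K\delta_k(X),\qquad
\delta_k(X):=\|X-L_k\|_\star-\langle G_k,X-L_k\rangle\ge0,
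$$

and $\delta_k(M)=0$.

*Step 3: growth.* Let $P_k$ project onto the span of the coordinate vectors annihilated by $G_k$. The second row of the table and the zero padding give $\sum_kP_k\succeq I$. For unit vectors $u,v$,

$$
u^\top G_kv\le\|(I-P_k)v\|_2\le1-\tfrac12\|P_kv\|_2^2.
$$

Applying this to each singular pair of $X-L_k$ gives

$$
\|(X-L_k)P_k\|_F^2\le2\|X-L_k\|\,\delta_k(X).
$$

At $X=M$, this shows $(M-L_k)P_k=0$. The left side therefore equals $\|(X-M)P_k\|_F^2$. Summing over $k$ proves (4), and hence unique minimality. ∎

**Proof of Corollary 4.3.** The lower bound is Theorem 4.1. For the upper bound, note that $\sigma_{j+\mathfrak n}\le\sigma_j/2$. Split the nonzero singular values by index modulo $p=\mathfrak n\lceil\log_2(1/q)\rceil$, and remove the last term from each class of odd length.

This writes $M=M'+M''$, where $M'$ has at most $p$ chains and $\operatorname{rank}M''\le p$. Apply Theorem 4.2 to $M'$ with $\omega=0$ and large $K$, then add $M''$ to every input. ∎

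### C.3. Proofs of the Supporting Lemmas

**Proof of Lemma C.1.** By the resolvent identity, the difference has rank at most $\operatorname{rank}V$ and Frobenius norm at most $\|V\|_F/t^2$. Its spectral norm is at most $1/t$, because $|(x-\mathrm it)^{-1}-\mathrm i/(2t)|=1/(2t)$ for real $x$. This proves the first bound.

For the second, split $V=V_1+V_2$, where $V_1$ contains the $m$ eigenvalues of modulus greater than $t$. Apply the rank bound to the perturbation $V_1$, then the Frobenius bound to $V_2$. The Frobenius norm of the difference is at most

$$
(t\sqrt m+\|V_2\|_F)/t^2\le\sqrt{2\Psi_t(V)}/t^2.\qquad∎
$$

**Proof of Lemma C.2.** All constants below are independent of $n$.

*Step 1: multiplicative perturbations.* Suppose $\|E\|,\|E'\|\le\eta$, with $\eta$ sufficiently small. We claim that the polar factor $U$ of $(I+E)\Sigma(I+E')$ satisfies

$$
\|U^\top e_i-e_i\|_2\le C\eta\quad\text{for every }i. \tag{C.3}
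$$

Let $(\theta,u,v)$ be the $i$-th singular triple, so that $\theta=(1+O(\eta))\sigma_i$. Its defining equations are

$$
\Sigma(I+E')v=\theta(I+E)^{-1}u,\qquad
\Sigma(I+E)^\top u=\theta(I+E')^{-\top}v.
$$

Adding and subtracting gives vectors $g_1,\dots,g_4$ of norm $O(\eta)$ with

$$
(\Sigma-\theta)(u+v)=\Sigma g_1+\theta g_2,\qquad
(\Sigma+\theta)(u-v)=\Sigma g_3+\theta g_4.
$$

The second equation gives $\|u-v\|_2=O(\eta)$. For $j\ne i$ we have $|\sigma_j-\theta|\ge\frac12\max\{\sigma_j,\theta\}$. The first equation then bounds the part of $u+v$ orthogonal to $e_i$ by $O(\eta)$. Up to a common sign, both $u$ and $v$ are within $O(\eta)$ of $e_i$. Since $U^\top u=v$, this proves (C.3).

*Step 2: prescribed pivots.* Put $x_b'=\sqrt{1-x_b^2}$ and

$$
u_b=\begin{pmatrix}1\\(\varepsilon-x_b)/x_b'\end{pmatrix},\quad
v_b=\begin{pmatrix}x_b-1\\x_b'\end{pmatrix},\quad
Q_b=\begin{pmatrix}x_b&x_b'\\-\varepsilon x_b'&\varepsilon x_b\end{pmatrix}.
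$$

The matrix $A_b=I_2+u_bv_b^\top$ has the same first row and the same determinant $\varepsilon$ as the orthogonal matrix $Q_b$. Hence $A_b=T_bQ_b$, with $T_b$ unit lower triangular. The entries of $u_b$, $v_b$, $T_b$ and $A_b^{-1}$ are bounded.

Stack $\mathbf u=(u_1,\varepsilon u_2,\varepsilon^2u_3,\dots)$ and $\mathbf v=(v_1,v_2,\dots)$. Eliminating the first $2\times2$ block of $I+\mathbf u\mathbf v^\top$ leaves the Schur complement

$$
I+\frac{\mathbf u_{>1}\mathbf v_{>1}^\top}{1+v_1^\top u_1}=I+\varepsilon\,\mathbf u_{>1}\mathbf v_{>1}^\top.
$$

This has the original form with the first block deleted. By induction, the pivots are the $A_b$, and the multipliers are $\pm u_{b'}v_b^\top A_b^{-1}$ and $\pm A_b^{-1}u_bv_{b'}^\top$ for $b'>b$. Therefore

$$
I+\mathbf u\mathbf v^\top=TQV,\qquad Q=\operatorname{diag}(Q_b),
$$

where $T$ is unit lower triangular, $V$ is block unit upper triangular, and both have bounded entries.

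*Step 3: scaling.* Let $R=\operatorname{diag}(q^{b/2}I_2)$ and $\Theta=\Sigma R^{-1}$. Successive diagonal entries of $\Theta$ have ratio at most $\sqrt q$. Define

$$
L^\varepsilon(x)=-(\Theta\mathbf u)(R\mathbf v)^\top.
$$

Geometric summation gives $\|L^\varepsilon(x)\|\le C\Theta_{11}R_{11}=C\sigma_1$. Summing over off-diagonals, or block off-diagonals, also gives

$$
\Theta T\Theta^{-1}=I+E,\qquad R^{-1}VR=I+E'',\qquad\|E\|,\|E''\|\le C\sqrt q.
$$

Since $Q$ commutes with $R$,

$$
\Sigma-L^\varepsilon(x)=\Theta TQVR=(I+E)\,\Sigma\,(I+QE''Q^\top)\,Q.
$$

For small $q$ this matrix is invertible. By (C.3), its polar factor $UQ$ has diagonal entries $Q_{ii}+O(\sqrt q)$. Choose $q$ so that the error is at most $0.05$. ∎

## D. Theoretical Analysis of the Estimators

Write $Z_k=Y_k-W_k$. Eliminating the $V_k$ from (5) shows that $\widehat M$ minimizes

$$
\Phi(M)=\frac1K\sum_k\rho_\lambda(Y_k-M)+\lambda_0\|M\|_\star,
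$$

where $\rho_\lambda(X)=\min_B\{\frac12\|X-B\|_F^2+\lambda\|B\|_\star\}$ has gradient $\psi_\lambda$. Thus, for some $G\in\partial\|\widehat M\|_\star$,

$$
\frac1K\sum_k\psi_\lambda(\widehat M-Y_k)=-\lambda_0G,\qquad
\widehat V_k=Y_k+\psi_\lambda(\widehat M-Y_k). \tag{D.1}
$$

Our tuning ensures $\lambda_0\le\lambda/8$ and $\lambda\le Ct_T$.

### D.1. Supporting Lemmas

**Lemma D.1** (Log-determinant perturbation). *For all $A$, $L$ and $t>0$,*

$$
\|\psi_t(A+L)-\psi_t(A)\|_F^2\le32\Lambda_t(L).
$$

**Lemma D.2** (Error of the center). *Suppose*

$$
\max_k\|Z_k\|\le\lambda/8,\qquad\|\bar Z\|\le\lambda_0. \tag{D.2}
$$

*Then every $t\ge4\lambda$ satisfies*

$$
\Psi_t(\widehat M-W)\le C\Big(rd_3\lambda_0^2+\frac1K\sum_k\Lambda_t(L_k)\Big).
$$

**Lemma D.3** (TNN regression). *Let $\widehat A$ be the TNN regression estimate of a fixed $A$ from $n\ge Cd$ samples, and put $t=\sqrt{d/n}$. With probability at least $1-Ce^{-d}$:*

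*(a) if $\Psi_t(A)\le c$, then $\|\widehat A-A\|_F^2\le C\Psi_t(A)$;*

*(b) if $n\ge d_1d_2d_3$, then $\|\widehat A-A\|_F^2\ge c\Psi_t(A)$.*

**Lemma D.4** (Local estimates). *If $\Psi_{t_S}(W_k)\le c$ for all $k\in[K]$, then (D.2) holds w.h.p.*

### D.2. Proofs of the Main Results

**Proof of Theorem 4.4.** Apply Lemmas D.4 and D.2 with $t=\max\{t_T,4\lambda\}\le Ct_T$. Since $\Lambda_t\le C\Lambda_{t_T}$ and $\lambda_0^2\le Cd/N$, w.h.p.

$$
\Psi_{t_T}(\widehat M-W)\le\min\{C\mathcal E,\ d_2d_3t_T^2\}.
$$

The second bound holds for every tensor. Conditional on the sources, the target residuals follow the regression model with parameter $W-\widehat M$. Lemma D.3(a) finishes the proof. ∎

**Proof of Corollary 4.5.** By (B.1), $\Psi_{t_S}(W_k)$ is at most $rd_3t_S^2+h_kt_S$ in (a), and at most $(r+s)d_3t_S^2$ in (b). The bound on $\mathcal E$ in (a) follows from Section 2. For (b), use $\log(1+x^2)\le2\log(1+x)$ and Jensen's inequality over the $Ksd_3$ leading singular values. ∎

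**Proof of Theorem 5.1.** The sample size assumption implies the hypothesis of Lemma D.4, so we work on (D.2). By Lemma D.3(b), an initial estimate with $ns$ singular values at least $t_T$ in every slice has squared error at least $c\,nsd_3t_T^2$ after refinement.

(a) Let $n$ be the largest even integer not exceeding

$$
\min\Big\{\frac K{40},\ \frac{d_2}s,\ \frac{\log H}{4\log(1/q)}\Big\}.
$$

The assumptions give $n\ge2$. Let $M$ have $s$ copies of the chain $c_0Ht_Tq^{i-1}$, $i\in[n]$. Apply Theorem 4.2 with $\omega=\lambda_0/\lambda$, and use its inputs in every slice. For a small absolute $c_0$, this configuration lies in $\mathbb W_s(H)$. Moreover, $\sigma_{ns}(M)\ge c_0H^{3/4}t_T$.

The objective $\Phi$ separates over slices. On one slice,

$$
0\le\lambda\|X\|_\star-\rho_\lambda(X)\le d_2\lambda^2/2,\qquad\|Z_k\|_\star\le d_2\lambda/8.
$$

Hence $|\Phi/\lambda-F|\le d_2\lambda$ everywhere, and each slice of $\widehat M$ minimizes $F$ to within $2d_2\lambda$. By (4), its Frobenius distance $e$ from $M$ satisfies $e^2\le4Kd_2\lambda(e+CHt_T)$. Since $H\ge C(Kd_2)^2$,

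$$
e\le Ct_T\sqrt{Kd_2H}\le\tfrac12c_0H^{3/4}t_T.
$$

By Weyl's inequality, each slice of $\widehat M$ has $ns$ singular values at least $t_T$.

(b) Let $n=\lfloor\min\{K,d_2/s,c_0H\}\rfloor$, where $c_0$ is a small constant, and choose $n$ disjoint groups of $s$ diagonal positions. Let every slice of $L_k$ equal $Ht_T$ on group $k\bmod n$ and zero elsewhere. Each slice of $\bar L$ has $ns$ singular values at least $Ht_T/(2n)\ge t_T/(2c_0)$.

By (D.1), $\widehat V^{\mathrm a}=\bar L+\bar Z-\lambda_0G$. This is within $2\lambda_0\le Ct_T$ of $\bar L$ in spectral norm. Taking $c_0$ small enough completes the proof. ∎

**Proof of Proposition 5.2.** Work on (D.2). By (B.3),

$$
\psi_\lambda(Y_k-Y_1)=Z_k-Z_1+E_k,\qquad\|E_k\|_F\le2\lambda\sqrt{2sd_3}.
$$

Thus $\check M=S_{\lambda_0}(W+L_1+\bar Z+\bar E)$. Nonexpansiveness of $S_{\lambda_0}$ and (B.3) give

$$
\|\check M-W-L_1\|_F\le2\lambda_0\sqrt{(r+s)d_3}+2\lambda\sqrt{2sd_3}.
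$$

By (B.1), $\Psi_{t_T}(\check M-W)\le C(rdd_3/N+sdd_3/N_T)$. Apply Lemma D.3(a). ∎

### D.3. Proofs of the Supporting Lemmas

**Proof of Lemma D.1.** By scaling and dilation, take $t=1$ and $A,L$ symmetric. For real $a,b$, put $R=\max\{1,|a|,|b|\}$. Then

$$
|\psi_1(a)-\psi_1(b)|\le2|a-b|/R.
$$

For $R=1$ this is immediate. Otherwise take $a=R$ by symmetry. The left side is at most $2$ if $b\le0$, is at most $1-b/R$ if $0<b<1$, and vanishes if $b\ge1$.

Since $\int_1^\infty u(R^2+u^2)^{-2}du\ge1/(4R^2)$, it follows that

$$
|\psi_1(a)-\psi_1(b)|^2\le16\int_1^\infty u\,\Big|\frac1{a-\mathrm iu}-\frac1{b-\mathrm iu}\Big|^2du.
$$

By (B.4) and Lemma C.1,

$$
\|\psi_1(A+L)-\psi_1(A)\|_F^2\le32\int_1^\infty\Psi_u(L)\,u^{-3}du.
$$

A singular value $\sigma$ of $L$ contributes $\sigma^2/2$ to this integral if $\sigma\le1$, and $\frac12+\log\sigma$ otherwise. In both cases the contribution is at most $\log(1+\sigma^2)$. ∎

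**Proof of Lemma D.2.** Put $\Delta=\widehat M-W$ and $\bar\Lambda_t=K^{-1}\sum_k\Lambda_t(L_k)$.

*Step 1: small singular values.* Let $P=\psi_\lambda(\Delta)$, and let $m$ count the singular values of $\Delta$ above $7\lambda/8$. Then $\sqrt m\le8\|P\|_F/(7\lambda)$. Decompose

$$
\psi_\lambda(\Delta-L_k-Z_k)=P-Z_k+R_k+E_k,
$$

where

$$
R_k=S_\lambda(\Delta)-S_\lambda(\Delta-Z_k),\qquad
E_k=\psi_\lambda(\Delta-L_k-Z_k)-\psi_\lambda(\Delta-Z_k).
$$

Lemma D.1 gives $\|\bar E\|_F^2\le32\bar\Lambda_\lambda$. By Weyl's inequality, $\operatorname{rank}R_k\le2m$. The proximal map $S_\lambda$ is firmly nonexpansive, so

$$
\|R_k\|_F^2\le\langle R_k,Z_k\rangle\le\tfrac\lambda8\sqrt{2m}\,\|R_k\|_F.
$$

Hence $\|R_k\|_F\le\frac{\sqrt2}7\|P\|_F$.

Now $\widehat M=(W+S_\lambda(\Delta))+P$, and the first summand has rank at most $rd_3+m$. By (D.2) and (B.2),

$$
\langle\bar Z-\lambda_0G,P\rangle\le2\lambda_0\sqrt{rd_3+m}\,\|P\|_F.
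$$

Equation (D.1) reads $P=\bar Z-\lambda_0G-\bar R-\bar E$. Pairing it with $P$ and using $\lambda_0\le\lambda/8$ gives

$$
\|P\|_F\le2\lambda_0\sqrt{rd_3}+\tfrac{2+\sqrt2}7\|P\|_F+\|\bar E\|_F.
$$

Since $(2+\sqrt2)/7<1/2$,

$$
\sum_{\sigma_j(\Delta)<4\lambda}\sigma_j(\Delta)^2\le16\|P\|_F^2\le C(rd_3\lambda_0^2+\bar\Lambda_\lambda). \tag{D.3}
$$

*Step 2: large singular values.* Put $B_k=\mathsf D(\Delta-L_k)$ and $B_k'=B_k-\mathsf D(Z_k)$. Let $\Pi_k$ be the spectral projection of $B_k$ onto $(-\infty,2\lambda)$, and $\Pi_k'$ that of $B_k'$ onto $(-\infty,\lambda)$.

We have $\psi_\lambda(B_k')\succeq\lambda(I-2\Pi_k')$. Together with (D.1), this gives $K^{-1}\sum_k\Pi_k'\succeq\frac7{16}I$.

The Davis–Kahan theorem bounds the product of spectral projections onto two half-lines at distance $\lambda$ by the norm of the perturbation divided by $\lambda$ (Bhatia, 1997, Theorem VII.3.1). Thus $\|\Pi_k'(I-\Pi_k)\|\le1/8$. For every unit vector $z$, Minkowski's inequality gives

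$$
\Big(\frac1K\sum_k\|\Pi_kz\|_2^2\Big)^{1/2}\ge\frac{\sqrt7}4-\frac18>\frac12.
$$

If $a\ge4\lambda$ and $b<2\lambda$, then $\psi_t(a)-\psi_t(b)\ge\frac12\min\{a,t\}$. Therefore (B.4) and Lemma D.1 yield

$$
\frac1{16}\sum_{\sigma_j(\Delta)\ge4\lambda}\min\{\sigma_j(\Delta),t\}^2
\le\frac1K\sum_k\|\psi_t(\mathsf D(\Delta))-\psi_t(B_k)\|_F^2\le64\bar\Lambda_t.
$$

Combine this with (D.3) and $\bar\Lambda_\lambda\le\bar\Lambda_t$. ∎

**Proof of Lemma D.3.** Let $\mathfrak X$ be the design operator and $\mu=C_1t$.

(a) Split $A=A_1+A_2$, where $A_1$ contains the $m$ singular values above $t$. Then $\Psi_t(A)=mt^2+\|A_2\|_F^2$. By (B.5)–(B.6), $\xi=n^{-1}\mathfrak X^*(\mathfrak XA_2+\epsilon)$ satisfies $\|\xi\|\le Ct\le\mu/2$.

Put $\Delta=\widehat A-A_1$. Comparing objective values at $\widehat A$ and $A_1$, and using (B.2), gives

$$
\frac1{2n}\|\mathfrak X\Delta\|_2^2+\frac\mu2\|\Delta\|_\star\le2\mu\sqrt m\,\|\Delta\|_F.
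$$

So $\Delta$ lies in the cone $\|\Delta\|_\star\le4\sqrt m\|\Delta\|_F$. The unit vectors of this cone have Gaussian width $w\le C\sqrt{md}\le C\sqrt{cn}$.

Gordon's theorem (1988) states that the infimum of $\|\mathfrak X\cdot\|_2/\nu$ over these unit vectors is at least $\sqrt{n-1}-w-u$, with probability at least $1-e^{-u^2/2}$. Taking $u=\sqrt n/4$ and $c$ small gives $\|\mathfrak X\Delta\|_2\ge\nu\sqrt n\|\Delta\|_F/2$. Hence $\|\Delta\|_F^2\le Cmt^2$, and the claim follows from $\widehat A-A=\Delta-A_2$.

(b) With the stated probability, $\xi=n^{-1}\mathfrak X^*\epsilon$ satisfies $\|\xi\|\le\mu/2$. Since $n\ge d_1d_2d_3$, the Gaussian design also satisfies $\|n^{-1}\mathfrak X^*\mathfrak X\|_{F\to F}\le C$. Optimality gives

$$
n^{-1}\mathfrak X^*\mathfrak X(\widehat A-A)=\xi-\mu G',\qquad G'\in\partial\|\widehat A\|_\star.
$$

If $p=\operatorname{rank}\widehat A$, the right side has $p$ singular values at least $\mu/2$. Thus $\|\widehat A-A\|_F^2\ge cpt^2$. By Eckart–Young, also $\|\widehat A-A\|_F^2\ge\sum_{j>p}\sigma_j(A)^2$. Finally, $\Psi_t(A)\le pt^2+\sum_{j>p}\sigma_j(A)^2$. ∎

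**Proof of Lemma D.4.** By Lemma D.3(a) and a chi-square tail bound, w.h.p. every source satisfies $\|W_k-\widetilde W_k\|_F\le1$ and $\hat\nu_k\ge\nu_k/2$. Condition on the first halves and on all the $\hat\nu_k$.

Fix $k$, and put $A=W_k-\widetilde W_k$ and $U_i=X_i^{(k)}/\hat\nu_k$. The array $(U_i)$ is uniform on a sphere and independent of $\hat\nu_k$. We have

$$
Z_k=\Big[\frac1n\sum_i\langle U_i,A\rangle U_i-A\Big]+\frac1{\hat\nu_k}\Big[\frac1n\sum_i\epsilon_iU_i\Big].
$$

Let $\varrho$ be an independent variable with the unconditional law of $\hat\nu_k/\nu_k$. Then $(\varrho U_i)$ is standard Gaussian, $\mathbb E\varrho^2=1$ and $\mathbb E\varrho\ge1/2$. Averaging the tensors (B.5) for this design over $\varrho$ gives the first bracket and $\mathbb E\varrho$ times the second. By Jensen's inequality both brackets are $n$-regular, and so is $Z_k$.

The $Z_k$ are conditionally independent, so $\bar Z$ is $Kn$-regular. Now (B.6) and a union bound prove (D.2), since $Ke^{-d}\le e^{-d_1}$. ∎
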